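\documentclass[a4paper,12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\title{When Is Chaining Sharp for Rademacher Processes?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Abstract:}
For arbitrary fixed covariables $x_1,\dots,x_n$, we determine the largest
factor by which the majorizing measures bound can overestimate the associated
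linear Rademacher process. This factor is also the best constant that bounds
$\E\|\sum g_ix_i\|$ by $\E\|\sum\epsilon_ix_i\|$ in all norms simultaneously.
Up to universal constants, its square is the expected largest eigenvalue of
$\sum x_ix_i^T$ relative to $\sum x_ix_i^T/(1+\xi_i)$, where the $\xi_i$ are
independent standard exponential variables. As applications, we find the order
of the smallest possible loss for every rank, and we show that for highly
correlated covariables in generic orientation the loss is bounded, whatever
the dimension of the parameter.
\end{abstract}

\section{Introduction}

We ask how much is lost when the quantity
\begin{equation}\label{eq.quantity}
  \E\sup_{\theta\in\Theta}\sum_{i=1}^n\epsilon_i\,x_i^T\theta
\end{equation}
is bounded by chaining. Here the $\epsilon_i$ are independent Rademacher
variables, the covariables $x_i\in\R^l$ are fixed, and $\Theta\subset\R^l$ is
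bounded. Lederer \cite{Lederer} estimates such suprema over $\ell_1$-balls,
also for nonlinear coefficients, and obtains better bounds from majorizing
measures when the covariables are strongly correlated. This raises the
question for which covariables the method gives the true order of
\eqref{eq.quantity}. We answer it by computing the worst loss over all
$\Theta$, for every choice of covariables.

The majorizing measures bound has the order of the Gaussian counterpart of
\eqref{eq.quantity}, so the problem is to compare Gaussian and Rademacher
averages. Their ratio is at most of order $\sqrt{\log(n+1)}$, and this is
attained for $x_i=e_i$ \cite[Chapter 4]{LT}. The classical theory fixes a norm
and lets the vectors vary. The ratio is then bounded exactly when the space has
finite cotype \cite{MP}. We fix the vectors and let the norm vary. The
Bernoulli theorem of Bednorz and Lata{\l}a \cite{BL}, recently reproved by Liu
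and Zadik \cite{LZ}, describes \eqref{eq.quantity} for a single $\Theta$
through an optimal decomposition. We use it, but the decomposition leaves the
column space of the design, and it does not say which designs permit a loss.

Two recent results give sufficient conditions for comparisons of this kind.
Pathak and Zhivotovskiy \cite{PZ} extend the majorizing measures lower bound to
laws whose translates have quadratically bounded relative entropy. This
excludes Rademacher sums, which are discrete. Bednorz and Martynek \cite{BM}
prove that a symmetric random vector is dominated in convex order by a multiple
of a Rademacher sum if the moments of all its linear functionals are so
dominated. Applied to the uniform law on a sphere, this gives a bounded loss
for column spaces on which, as in Kashin's theorem, $\|t\|_1$ is of order
$\sqrt n\|t\|_2$. It can be far from the truth for other designs, see
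Example~\ref{ex.leverage}. We know of no earlier two-sided estimate for general
covariables.

Our main tool is a martingale whose increments take the place of the links of a
chain. It is constructed in the second part. The third part proves the general
formula, and the fourth part contains the applications.

\paragraph{Notation:}
The letters $c,C$ denote positive universal constants that may change from line
to line, and $a\asymp b$ means $cb\le a\le Cb$. Unmarked norms are Euclidean.
Let $X\in\R^{n\times l}$ have rows $x_i$, column space $V\neq\{0\}$ and rank
$r$. For a bounded set $T\subset\R^n$ and a standard Gaussian vector $G$, put
\[
 b(T):=\E\sup_{t\in T}\langle\epsilon,t\rangle,\qquad
 g(T):=\E\sup_{t\in T}\langle G,t\rangle,\qquad
 s(T):=\sup_{\delta>0}\delta\sqrt{\log N(T,\delta)},
\]
where $N(T,\delta)$ is the least number of Euclidean balls of radius $\delta$
that cover $T$. Thus \eqref{eq.quantity} equals $b(X\Theta)$. We write
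$\gamma(T)$ for the majorizing measures functional, recalled in
Section~\ref{sec.recall}. It satisfies $cs(T)\le\gamma(T)\asymp g(T)$. Define
\[
 \kappa(V):=\sup_{T\subset V}\frac{g(T)}{b(T)}
 \asymp\sup_{T\subset V}\frac{\gamma(T)}{b(T)},\qquad
 \kappa_0(V):=\sup_{T\subset V}\frac{s(T)}{b(T)}.
\]
The suprema are over finite sets with at least two points. Allowing bounded
sets does not change them. Passing from $T$ to $T-T$ shows that $\kappa(V)$ is
the least constant such that
$\E\|\sum g_ix_i\|_*\le\kappa(V)\,\E\|\sum\epsilon_ix_i\|_*$ for every norm
$\|\cdot\|_*$ on $\R^l$.

Throughout, $W_i:=1+\xi_i$ with independent standard exponential variables
$\xi_1,\dots,\xi_n$. For $w\in[1,\infty)^n$ we set
\[
 \rho(w):=\max_{t\in V\setminus\{0\}}\frac{\sum_it_i^2}{\sum_it_i^2/w_i},
 \qquad K(V):=\sqrt{\E\rho(W)}.
\]
In terms of the covariables, $\rho(w)$ is the least number for which
$\sum x_ix_i^T\preceq\rho(w)\sum x_ix_i^T/w_i$. Note that
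$1\le\rho(w)\le\max_iw_i$. We drop the argument $V$ when it is clear.

\paragraph{Main Results:}
Sections~\ref{sec.upper} and~\ref{sec.lower} establish the following formula.

\begin{theorem}\label{thm.main}
For every subspace $V\neq\{0\}$ of $\R^n$,
\[
 \kappa(V)\asymp\kappa_0(V)\asymp K(V).
\]
\end{theorem}

Thus chaining is sharp for all parameter sets exactly when the Gram matrix
keeps its order in every direction after the observations are randomly
downweighted. The formula has no logarithmic corrections. Since $\rho(W)$ is
concentrated on the logarithmic scale (Lemma~\ref{lem.weights}), a single draw
of $W$ and one eigenvalue computation give the order of $\kappa$ with
probability $0.99$. The equivalence with $\kappa_0$ says that the worst loss is
already visible in one covering number.

In Section~\ref{sec.rank} we use the formula to find the best designs of a
given rank.

\begin{theorem}\label{thm.rank}
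Let $1\le r\le n$ and $\Lambda:=\min\{n/(n-r),\log(en)\}$, with $n/0:=\infty$.
Every $r$-dimensional subspace of $\R^n$ satisfies $\kappa(V)^2\ge c\Lambda$.
A uniformly distributed one satisfies $\E\,\kappa(V)^2\le C\Lambda$.
\end{theorem}

If $l\gg n$, the column space is typically all of $\R^n$, but correlation can
take the place of a small rank. Let $\Theta=\{\theta:\|\theta\|_1\le M\}$.
Following \cite[Theorem 1.3]{Lederer}, assume that for an orthogonal matrix $R$
all columns $y$ of $X$ satisfy
\begin{equation}\label{eq.ellipsoid}
 \|y\|=\sqrt n,\qquad \sum_{j=1}^nj\,(Ry)_j^2\le D^2n .
\end{equation}
The condition is stated there with $D=1$, which forces $Ry=\pm\sqrt n\,e_1$. We
therefore allow a constant $D\ge1$. Let $L(R,D)$ be the supremum of
$\gamma(X\Theta)/b(X\Theta)$ over all $l$ and all $X$ that satisfy
\eqref{eq.ellipsoid}. Section~\ref{sec.ellipsoid} shows that the loss depends
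on the orientation of the ellipsoid.

\begin{theorem}\label{thm.ellipsoid}
Let $n\ge3$ and $0<\alpha<1$. If $R$ is Haar distributed, then with probability
at least $1-\alpha$ we have $L(R,D)\le CD/\sqrt\alpha$ for all $D\ge1$. In
contrast,
\[
 \sup_RL(R,2)\asymp L(\mathrm{Id},2)\asymp\sqrt{\log\log n}.
\]
\end{theorem}

\section{Chaining along a Martingale}

In this part we construct the martingale used for both halves of
Theorem~\ref{thm.main}, and we collect two properties of the weights.

We write $H$ for Shannon entropy and $I$ for mutual information, with natural
logarithms. The entropy of a finite $\sigma$-field is that of its partition
into atoms. A subscript $B$, as in $\E_B$, means conditioning on the event $B$.
We use the entropy inequality
\begin{equation}\label{eq.entropy}
 \textstyle\int f\,d\nu\le\KL(\nu\,\|\,\pi)+\log\int e^f\,d\pi ,
\end{equation}
and the following consequence of comparing with a geometric law. If $m$ takes
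values in $\{1,2,\dots\}$, then
\begin{equation}\label{eq.integer}
 H(m)\le\delta\,\E m+\log(1/\delta)\qquad(0<\delta\le1).
\end{equation}

\subsection{The Martingale}

At each scale we choose a partition that balances squared error against
entropy. Rate--distortion descriptions of chaining were developed by Liu
\cite{Liu} and Zadik \cite{Zadik}. Choosing approximations by penalized
minimization is the idea of van Handel's interpolation method \cite{vH}, and a
similar choice of $\sigma$-fields appears in \cite{Tao}. What we need from the
construction is that no increment can be predicted from little information.

\begin{definition}
A centered random vector $Y$ with finitely many values is
\emph{$\sigma$-diffuse} if $\E\|\E[Y|\G]\|^2\le\sigma^2H(\G)$ for every
$\sigma$-field $\G\subset\sigma(Y)$.
\end{definition}

Orthogonal projections of a $\sigma$-diffuse vector are again $\sigma$-diffuse.
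Given a filtration, we write $\Delta_jZ:=\E[Z|\F_j]-\E[Z|\F_{j-1}]$.

\begin{lemma}\label{lem.martingale}
Let $Z$ be a random vector with finitely many values, and let
$\sigma_j=2^{-j}\sigma_0$ with $\sigma_0>0$. There is a filtration
$\F_{-1}\subset\F_0\subset\dots\subset\sigma(Z)$, with $\F_{-1}$ trivial and
$\F_j=\sigma(Z)$ for large $j$, that has the following properties. Put
$a_j:=\E\|\Delta_jZ\|^2$.
\begin{enumerate}
\item[(i)] For $p=1,2$, we have
$\sum_{j\ge0}\sigma_j^pH(\F_j)\le2\sum_{j\ge0}\sigma_j^{p-2}a_j$.
\item[(ii)] For $j\ge0$ and $\G\subset\sigma(Z)$, we have
$\E\|\E[Z|\F_j\vee\G]-\E[Z|\F_j]\|^2\le\sigma_j^2H(\G)$.
\item[(iii)] For $j\ge1$, the increment $\Delta_jZ$ is $2\sigma_j$-diffuse
conditionally on each atom of $\F_{j-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\F_j$ minimize $\E\|Z-\E[Z|\F]\|^2+\sigma_j^2H(\F)$ among the finitely
many $\sigma$-fields with $\F_{j-1}\subset\F\subset\sigma(Z)$. The first term
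is bounded away from zero for $\F\neq\sigma(Z)$, so $\F_j=\sigma(Z)$ for large
$j$.

Comparison with $\F_{j-1}$ gives $\sigma_j^2H(\F_j|\F_{j-1})\le a_j$. The chain
rule for entropy and $\sum_{j\ge k}\sigma_j^p\le2\sigma_k^p$ yield (i).

Next, compare $\F_j$ with the $\sigma$-field obtained by subdividing one atom
$B$ according to $\G$. This gives
\[
 \E_B\|\E_B[Z|\G]-\E_BZ\|^2\le\sigma_j^2H_B(\G).
\]
Averaging over $B$ proves (ii). If $B$ is an atom of $\F_{j-1}$ and
$\G\subset\F_j$, then $\E_B[\Delta_jZ|\G]=\E_B[Z|\G]-\E_BZ$. Hence the same
inequality at level $j-1$ proves (iii).
\end{proof}

Diffuseness also protects against noisy observations.

\begin{lemma}\label{lem.channel}
If $Y$ is $\sigma$-diffuse and $S$ is any random element on the same
probability space, then $\E\|\E[Y|S]\|^2\le2\sigma^2(I(Y;S)+2)$.
\end{lemma}

\begin{proof}
Let $z$ be a unit vector, $x>0$ and $p:=\Prob(\langle Y,z\rangle\ge x)$. The
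$\sigma$-field generated by this event has entropy at most $p\log(e/p)$. So
$px^2\le\sigma^2p\log(e/p)$, that is, $p\le e^{1-x^2/\sigma^2}$. Integration
gives $\E\exp(\langle Y,z\rangle_+^2/2\sigma^2)\le1+e\le e^2$. Let $\nu$ be the
conditional law of $Y$ given $S$, and take $z$ in the direction of its mean. By
Jensen's inequality and \eqref{eq.entropy}, the squared norm of this mean is at
most $2\sigma^2(\KL(\nu\|\mathcal L(Y))+2)$. Now average over $S$.
\end{proof}

\subsection{The Random Weights}

\begin{lemma}\label{lem.weights}
Let $\mu$ be a median of $\rho(W)$. Then $K^2\le3\mu$ and
$\Var\log\rho(W)\le4$. Moreover, every event $B$ of positive probability
satisfies
\begin{equation}\label{eq.excess}
 \sum_{i=1}^n(\E_BW_i-3)_+\le2\log\frac1{\Prob(B)}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\rho$ is coordinatewise nondecreasing and homogeneous of degree
one. Hence $\rho(\one+z')\le(1+\|z-z'\|)\,\rho(\one+z)$ for
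$z,z'\in[0,\infty)^n$. The Poincar\'e inequality for the product exponential
law \cite{BoL} states that $\Var f(\xi)\le4$ for $1$-Lipschitz $f$. This gives
the variance bound. Next, let $f$ be the distance to
$\{z:\rho(\one+z)\le\mu\}$. Since $f(\xi)$ vanishes with probability at least
$1/2$, we have $(\E f)^2\le\frac12\E f^2$, and so $(\E f)^2\le\Var f\le4$.
Therefore $K^2\le(1+\E f)\mu\le3\mu$.

For \eqref{eq.excess}, let $J:=\{i:\E_BW_i>3\}$ and apply \eqref{eq.entropy} to
$\frac12\sum_{i\in J}\xi_i$. Since $\E e^{\xi_i/2}=2$, this gives
$\sum_{i\in J}(\E_B\xi_i-2\log2)\le2\log(1/\Prob(B))$.
\end{proof}

\section{The Loss in the Majorizing Measures Bound}

In this part we prove Theorem~\ref{thm.main}. Each direction consists of an
estimate for one diffuse vector and a scalar martingale inequality that sums
the scales. We use the functions
\[
 \psi(y):=\min\{y^2,|y|\},\qquad \chi(y):=\log(e+|y|).
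\]
They satisfy
\begin{equation}\label{eq.split}
 \psi(x+y)\le4\psi(x)+4y^2,\qquad \chi(x+y)\le2\chi(x)+y^2 .
\end{equation}

\subsection{Majorizing Measures and the Bernoulli Theorem}\label{sec.recall}

Let
\[
 \gamma(T):=\inf\sup_{t\in T}\sum_{k\ge0}2^{k/2}\diam A_k(t),
\]
where the infimum is over increasing sequences of partitions $\mathcal A_k$ of
$T$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, and $A_k(t)$ is the
cell that contains $t$. This is Talagrand's $\gamma_2$. Up to constants it is
the functional called $\gamma_1$ in \cite{Lederer}. We quote two theorems.

\begin{lemma}[The Majorizing Measures Theorem \cite{Talagrand}]\label{lem.mm}
Every bounded $T\subset\R^n$ satisfies $\gamma(T)\asymp g(T)$.
\end{lemma}

\begin{lemma}[The Bernoulli Theorem \cite{BL}]\label{lem.bl}
For every finite $T\subset\R^n$ there are maps $u,v:T\to\R^n$ with
$t=u(t)+v(t)$, $\max_{t\in T}\|u(t)\|_1\le Cb(T)$ and $g(v(T))\le Cb(T)$.
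\end{lemma}

We also use the standard inequalities $s(T)\le Cg(T)$ and
$c\diam T\le b(T)\le Cg(T)$, see \cite{LT}. The first one gives
$\kappa_0\le C\kappa$. It remains to show that $\kappa\le CK$ and
$K\le C\kappa_0$.

\subsection{Proof of the Upper Bound in Theorem~\ref{thm.main}}\label{sec.upper}

The weights enter through the next proposition. We hide $Y$ in exponential
noise and then resample it. This step is modelled on the Bayesian proof of the
spread lemma \cite{MNSZ} and is related to the minimal fragments of Park and
Pham \cite{PP}.

\begin{proposition}\label{prop.upper}
Let $Y$ be a $\sigma$-diffuse vector with values in $V$. For every $\eta>0$ and
$J_0\subset\{1,\dots,n\}$,
\[
 \E\|Y\|^2\le C(\sigma^2+K^2\eta^2)
 \Big(1+\sum_{i\notin J_0}\E\psi(Y_i/\eta)+\sum_{i\in J_0}\E\chi(Y_i/\eta)\Big).
\]
\end{proposition}

\begin{proof}
By scaling, assume $\eta=1$. Put $p_i(y):=\psi(y_i)\one_{\{i\notin J_0\}}$ and
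\[
 m(y):=\Big\lceil1+\|p(y)\|_1+\sum_{i\in J_0}\chi(y_i)\Big\rceil .
\]
Let $Y'$ have the law of $Y$ and be independent of $\xi$. Set $m:=m(Y')$ and
$U:=\xi+p(Y')$. Given $(Y',\xi)$, draw $Y$ from the conditional law of $Y'$
given $(m,U)$. Then $(Y,m,U)$ has the same law as $(Y',m,U)$. In particular,
almost surely
\begin{equation}\label{eq.resample}
 m(Y)=m,\qquad 1+p_i(Y)\le1+U_i=W_i+p_i(Y')\quad\text{for all }i.
\end{equation}
Define
\[
 J:=J_0\cup\{i:p_i(Y')>W_i\},\qquad
 S:=\big(Y',\xi,(\lfloor Y_i\rfloor)_{i\in J}\big).
\]
We show that $S$ carries little information about $Y$ and yet nearly determines
it.

The relative entropy of $\xi+p$ with respect to $\xi$ equals $\|p\|_1$ for
every fixed $p\in[0,\infty)^n$. Together with \eqref{eq.integer}, this gives
\[
 I(Y;Y',\xi)=I(Y';m,U)\le H(m)+I(Y';U|m)\le\E m+\E\|p(Y')\|_1\le2\E m .
\]
For $i\in J\setminus J_0$ we have $p_i(Y')>1$, and \eqref{eq.resample} gives
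$|Y_i|\le1+p_i(Y)\le2p_i(Y')$. So $\chi(Y_i)\le1+|Y_i|\le3p_i(Y')$ for these
$i$. Adding the coordinates in $J_0$, we obtain
\begin{equation}\label{eq.J}
 |J|\le\sum_{i\in J}\chi(Y_i)\le4m .
\end{equation}
The set $J$ is a function of $(Y',\xi)$. Comparison with independent integers
whose probabilities are proportional to $(1+|k|)^{-2}$ shows that the entropy
of $(\lfloor Y_i\rfloor)_{i\in J}$ given $(Y',\xi)$ is at most
$C\,\E\sum_{i\in J}\chi(Y_i)$. Hence $I(Y;S)\le C\E m$, and
Lemma~\ref{lem.channel} yields
\begin{equation}\label{eq.known}
 \E\|\E[Y|S]\|^2\le C\sigma^2\E m .
\end{equation}

Now let $Y''$ be a conditionally independent copy of $Y$ given $S$. For
$i\in J$ we have $|Y_i-Y_i''|\le1$. For $i\notin J$, \eqref{eq.resample} gives
$1+\psi(Y_i)\le2W_i$, so
\[
 \frac{Y_i^2}{W_i}\le\frac{2Y_i^2}{1+\psi(Y_i)}\le2\psi(Y_i).
\]
The same holds for $Y''$, and $m(Y'')=m$. With \eqref{eq.J} we get
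$\sum_i(Y_i-Y_i'')^2/W_i\le12m$. Since $Y-Y''\in V$, it follows that
$\|Y-Y''\|^2\le12m\,\rho(W)$. The variables $m$ and $W$ are independent, so
\[
 \E\|Y-\E[Y|S]\|^2=\tfrac12\E\|Y-Y''\|^2\le6K^2\E m .
\]
Adding \eqref{eq.known} completes the proof.
\end{proof}

With $J_0=\emptyset$, a large coordinate would be charged at many scales. The
next lemma switches each coordinate to the cheaper cost $\chi$ once it has
become large.

\begin{lemma}\label{lem.stop}
Let $u$ be a bounded real random variable, $(\F_j)_{j\ge0}$ a filtration and
$\eta_j=2^{-j}\eta_0>0$. There is a stopping time $\tau\in\{0,1,\dots,\infty\}$
such that
\[
 \sum_{j\ge1}\eta_j\,\E\Big[\one_{\{j\le\tau\}}\psi(\Delta_ju/\eta_j)
 +\one_{\{j>\tau\}}\chi(\Delta_ju/\eta_j)\Big]\le C\,\E|u|.
\]
\end{lemma}

\begin{proof}
Let $M_j:=\E[u|\F_j]$, $A_j:=\E[|u|\,|\F_j]$ and
$\tau:=\inf\{j\ge0:A_j>\eta_j\}$. Then
$\E[A_\tau\one_{\{\tau<\infty\}}]\le\E|u|$.

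For $j>k$ we have $\E[|\Delta_ju|\,|\F_k]\le2A_k$. By concavity of $\chi$ on
$[0,\infty)$, on the event $\{\tau=k\}$ the terms with $j>k$ have conditional
expectation at most
\[
 \sum_{j>k}\eta_j\chi(2A_k/\eta_j)\le C\sum_{j>k}\sqrt{\eta_jA_k}\le CA_k .
\]
The term with $j=\tau\ge1$ is at most
$|\Delta_ju|\le A_j+\eta_{j-1}\le3A_j$.

For the terms with $j<\tau$, let $h_j(x):=\min_y\{|y|+(x-y)^2/4\eta_j\}$. This
function is convex and differentiable, it equals $x^2/4\eta_j$ for
$|x|\le2\eta_j$, and $0\le h_{j-1}(x)\le h_j(x)\le|x|$. If $j<\tau$, both
$M_{j-1}$ and $M_j$ lie in the quadratic range. So in all cases
\[
 \one_{\{j<\tau\}}\frac{(\Delta_ju)^2}{4\eta_j}
 \le h_j(M_j)-h_j(M_{j-1})-h_j'(M_{j-1})\Delta_ju .
\]
The expectation of the right side is at most
$\E h_j(M_j)-\E h_{j-1}(M_{j-1})$. These bounds telescope to at most $\E|u|$,
and $\psi(y)\le y^2$ finishes the proof.
\end{proof}

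\begin{proof}[Proof of $\kappa\le CK$]
Let $T\subset V$ be finite with $b:=b(T)>0$. Let $t$ be the random point of $T$
that maximizes $\langle G,t\rangle$, and write $t=u+v$ with $u=u(t)$ and
$v=v(t)$ from Lemma~\ref{lem.bl}. Apply Lemma~\ref{lem.martingale} to
$Z:=(t,Kv)\in\R^{2n}$ with $\sigma_0:=Kb$. Put $\eta_j:=\sigma_j/K=2^{-j}b$.

By \eqref{eq.entropy}, $\|\E_BG\|^2\le2\log(1/\Prob(B))$ for every event $B$.
Hence $\E\|\E[G|\F_j]\|^2\le2H(\F_j)$, and Lemma~\ref{lem.martingale}(i) gives
\[
 g(T)=\sum_{j\ge0}\E\langle\E[G|\F_j],\Delta_jt\rangle
 \le\sum_{j\ge0}\sqrt{2H(\F_j)a_j}\le\frac52\sum_{j\ge0}\frac{a_j}{\sigma_j}.
\]
The diameters of $T$ and $v(T)$ are at most $Cb$, and $K\ge1$. So
$a_0/\sigma_0\le CKb$, and
\begin{equation}\label{eq.chain}
 g(T)\le CK(b+\Sigma_v)+C\sum_{j\ge1}\frac{\E\|\Delta_jt\|^2}{\sigma_j},
 \qquad \Sigma_v:=\sum_{j\ge1}\frac{\E\|\Delta_jv\|^2}{\eta_j}.
\end{equation}

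We first show that $\Sigma_v\le Cb$. By Lemma~\ref{lem.mm}, there are
partitions $\mathcal A_k$ of $v(T)$ such that $D_k:=\diam A_k(v)$ satisfies
$\sum_k2^{k/2}D_k\le Cb$. For $j\ge0$, let $k_j$ be the least $k$ with
$D_k\le2^{k/2}\eta_j$. Let $\G_j$ be generated by $k_j$ and the cell
$A_{k_j}(v)$. Using \eqref{eq.integer} for $k_j+1$, we have
\[
 H(\G_j)\le C\,\E2^{k_j},\qquad \E\|v-\E[v|\G_j]\|^2\le\eta_j^2\,\E2^{k_j}.
\]
Lemma~\ref{lem.martingale}(ii), restricted to the component $Kv$, now gives
\[
 \E\|\Delta_{j+1}v\|^2\le\E\|v-\E[v|\F_j]\|^2
 \le\E\|v-\E[v|\G_j]\|^2+\eta_j^2H(\G_j)\le C\eta_j^2\,\E2^{k_j}.
\]
If $k_j=k+1$, then $\eta_j<2^{-k/2}D_k$. Therefore
\[
 \sum_{j\ge0}\eta_j2^{k_j}\le2\eta_0+4\sum_{k\ge0}2^{k/2}D_k\le Cb,
\]
which proves $\Sigma_v\le Cb$.

Finally, let $\tau_i$ be the stopping time of Lemma~\ref{lem.stop} for the
coordinate $u_i$. On each atom of $\F_{j-1}$, the set $J_0:=\{i:\tau_i<j\}$ is
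fixed, and $\Delta_jt$ is a $2\sigma_j$-diffuse vector in $V$. Apply
Proposition~\ref{prop.upper} there with $\eta=\eta_j$. Separate
$\Delta_jt=\Delta_ju+\Delta_jv$ by \eqref{eq.split}, average over the atoms and
sum over $j$. Since $\sigma_j=K\eta_j$, Lemma~\ref{lem.stop} gives
\[
 \sum_{j\ge1}\frac{\E\|\Delta_jt\|^2}{\sigma_j}
 \le CK\Big(\sum_{j\ge1}\eta_j+\E\|u\|_1+\Sigma_v\Big)\le CKb .
\]
By \eqref{eq.chain}, $g(T)\le CKb(T)$.
\end{proof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm.main}}\label{sec.lower}

We apply the martingale to the random direction in which the Gram matrix
shrinks most. If $\kappa_0$ were much smaller than $K$, the increments could
not account for the length of this vector. The estimate for one increment is as
follows.

\begin{proposition}\label{prop.lower}
Let $Y$ be a $\sigma$-diffuse vector with values in $V$, let $0<\delta\le1$ and
put $\eta:=\delta\sigma/\kappa_0$. Then
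\[
 \E\|Y\|^2\le11\,\delta\sigma^2\Big(2+H(Y)+\sum_i\E\psi(Y_i/\eta)\Big)
 +\sigma^2\log(1/\delta).
\]
\end{proposition}

\begin{proof}
For each value $y$ of $Y$, put
\[
 m(y):=\Big\lceil1+\log\frac1{\Prob(Y=y)}+\sum_i\psi(y_i/\eta)\Big\rceil,
\]
and let $T_k:=\{y:m(y)=k\}$. Then $|T_k|\le e^k$. For $y\in T_k$, the
coordinates with $|y_i|>\eta$ have $\ell_1$-norm at most $\eta k$, and the
others have Euclidean norm at most $\eta\sqrt k$. By the sub-Gaussian maximal
inequality, every nonempty $T_k$ satisfies
\[
 b(T_k)\le\eta k+\eta\sqrt k\sqrt{2k}\le3\eta k .
\]
Since $T_k\subset V$, the definition of $\kappa_0$ gives
$\log N(T_k,\sigma\sqrt{\delta k})\le9\delta k$. Partition each $T_k$ according
to such a cover, and let $\G\subset\sigma(Y)$ be generated by all the cells.
Then, using \eqref{eq.integer},
\[
 \E\|Y-\E[Y|\G]\|^2\le\delta\sigma^2\E m(Y),\qquad
 H(\G)\le10\,\delta\,\E m(Y)+\log(1/\delta).
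\]
The claim follows from $\E\|\E[Y|\G]\|^2\le\sigma^2H(\G)$.
\end{proof}

The scales are now summed by a weighted square function inequality.

\begin{lemma}\label{lem.weighted}
Let $f$ be a bounded real random variable, $w\ge1$ an integrable one,
$(\F_j)_{j\ge0}$ a filtration of finite $\sigma$-fields and
$\eta_j=2^{-j}\eta_0>0$. With $w_j:=\E[w|\F_j]$,
\[
 \sum_{j\ge1}\eta_j^2\,\E\psi(\Delta_jf/\eta_j)
 \le C\,\E\frac{f^2}{w}+C\sum_{j\ge0}\eta_j^2\,\E(w_j-3)_+ .
\]
\end{lemma}

\begin{proof}
Let $M_j:=\E[f|\F_j]$ and $B_j:=\{\max(w_{j-1},w_j)\le4\}$. For $h\in\{0,1\}$,
define
\[
 \alpha_{j,h}:=M_j-M_{j-1}\frac{w_j+h}{w_{j-1}+h}
 =\Delta_jf-\frac{M_{j-1}\,\Delta_jw}{w_{j-1}+h}.
\]
Expanding the square and conditioning on $\F_{j-1}$ gives
\[
 \E\frac{\alpha_{j,h}^2}{w_j+h}
 =\E\frac{M_j^2}{w_j+h}-\E\frac{M_{j-1}^2}{w_{j-1}+h}.
\]
By the conditional Cauchy--Schwarz inequality, the sum over $j$ is at most
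$\E[f^2/w]$. Since
$\Delta_jf=(w_{j-1}+1)\alpha_{j,1}-w_{j-1}\alpha_{j,0}$, we obtain
\[
 \sum_{j\ge1}\E\big[\one_{B_j}\eta_j^2\psi(\Delta_jf/\eta_j)\big]
 \le\sum_{j\ge1}\E\big[\one_{B_j}(\Delta_jf)^2\big]\le C\,\E[f^2/w].
\]

On the complement of $B_j$, we use $q_k:=M_k/w_k$ and the bound
\[
 \eta_j^2\psi(\Delta_jf/\eta_j)\le\sum_{k=j-1}^j\eta_k|M_k|
 \le\sum_{k=j-1}^j\Big(\eta_k^2w_k
 +\eta_kw_k|q_k|\one_{\{\eta_k<|q_k|\}}\Big).
\]
There both $w_{j-1}$ and $w_j$ are at most $4(w_{j-1}-3)_++4(w_j-3)_+$, which
accounts for the terms $\eta_k^2w_k$. For the remaining terms, note that $q_k$
is the conditional expectation of $f/w$ given $\F_k$ under the measure
$w\,d\Prob$. Summing the geometric series and applying Doob's inequality under
this measure, we get
\[
 \sum_{k\ge0}\E\big[\eta_kw_k|q_k|\one_{\{\eta_k<|q_k|\}}\big]
 \le2\,\E\big[w\sup_kq_k^2\big]\le8\,\E[f^2/w].\qedhere
\]
\end{proof}

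\begin{proof}[Proof of $K\le C\kappa_0$]
Let $\mu$ be a median of $\rho(W)$, and fix a finite $\mu^{-1/2}$-net of the
unit sphere of $V$. The map $t\mapsto(\sum t_i^2/W_i)^{1/2}$ is $1$-Lipschitz.
So on the event $\{\rho(W)\ge\mu\}$, some point of the net satisfies
\begin{equation}\label{eq.direction}
 \sum_it_i^2/W_i\le4/\mu .
\end{equation}
Let $t$ be the first such point on this event, and let $t:=0$ otherwise. Then
\eqref{eq.direction} always holds, and $\frac12\le\E\|t\|^2\le1$.

Let $0<\delta\le1$, and apply Lemma~\ref{lem.martingale} to $Z:=t$ with
$\sigma_0:=\delta$. Since $\sum_ja_j\le1$, we have
\begin{equation}\label{eq.budget}
 \sum_{j\ge0}\sigma_j^2H(\F_j)\le2 .
\end{equation}
On an atom $B$ of $\F_0$, we have $(\E_Bt_i)^2\le\E_B[t_i^2/W_i]\,\E_BW_i$, and
$\E_BW_i\le3+2\log(1/\Prob(B))$ by \eqref{eq.excess}. Together with
\eqref{eq.direction} and \eqref{eq.budget}, this gives
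\begin{equation}\label{eq.start}
 \E\|\E[t|\F_0]\|^2\le\frac4\mu\big(3+2H(\F_0)\big)\le\frac C{\delta^2\mu}.
\end{equation}

Put $\eta_j:=2\delta\sigma_j/\kappa_0$. For $j\ge1$, apply
Proposition~\ref{prop.lower} to $\Delta_jt$ on each atom of $\F_{j-1}$. Use
$H(\Delta_jt|\F_{j-1})\le H(\F_j)$, \eqref{eq.budget} and
$\sum_j\sigma_j^2\log(1/\delta)\le C\delta$. The result is
\[
 \sum_{j\ge1}a_j\le C\delta+\frac{C\kappa_0^2}{\delta}
 \sum_i\sum_{j\ge1}\eta_j^2\,\E\psi(\Delta_jt_i/\eta_j).
\]
Now apply Lemma~\ref{lem.weighted} with $f=t_i$ and $w=W_i$, and sum over $i$.
By \eqref{eq.excess}, $\sum_i\E(\E[W_i|\F_j]-3)_+\le2H(\F_j)$. So the double
sum is at most
\[
 \frac C\mu+C\sum_{j\ge0}\eta_j^2H(\F_j)
 \le\frac C\mu+\frac{C\delta^2}{\kappa_0^2}.
\]
Two-point sets show that $\kappa_0\ge\sqrt{\log2}$. Adding \eqref{eq.start}, we
conclude that
\[
 \frac12\le\E\|t\|^2=\E\|\E[t|\F_0]\|^2+\sum_{j\ge1}a_j
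 \le C\delta+\frac{C\kappa_0^2}{\delta^2\mu}.
\]
Choose the universal constant $\delta$ so that the first term is at most $1/4$.
Then $\mu\le C\kappa_0^2$, and $K^2\le3\mu$ by Lemma~\ref{lem.weights}. This
completes the proof of Theorem~\ref{thm.main}.
\end{proof}

\section{Redundant and Correlated Covariables}

Theorem~\ref{thm.main} turns questions about all parameter sets into questions
about one random matrix. In this part we use it to prove the other two
theorems. We write $P$ and $Q$ for the orthogonal projections onto $V$ and
$V^\perp$.

\subsection{Proof of Theorem~\ref{thm.rank} and an Example}\label{sec.rank}

\begin{proof}[Proof of Theorem~\ref{thm.rank}]
It suffices to prove both statements for $K$. Let $m:=n-r$.

The lower bound is trivial if $m>n/4$, since $K\ge1$. Otherwise, as $\tr Q=m$,
at least $n/2$ indices satisfy $Q_{ii}\le2m/n\le1/2$. With probability at least
$1-e^{-1/2}$, one of them has $W_i\ge\log(en)$. The vector $t:=e_i-Qe_i\in V$
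then satisfies $\|t\|^2=1-Q_{ii}\ge1/2$ and
\[
 \sum_kt_k^2/W_k\le1/W_i+Q_{ii}\le3/\Lambda .
\]
So $\rho(W)\ge\Lambda/6$ on this event.

For the upper bound, note that $K^2\le\E\max_iW_i\le2+\log n$ for every $V$.
Since $\E\|W\|_1=2n$, it remains to show for $m\ge1$ and fixed $w$ that
\begin{equation}\label{eq.random}
 \E_V\,\rho(w)\le C\|w\|_1/m .
\end{equation}
For $m<4$ this follows from $\rho(w)\le\|w\|_1$. Otherwise, write
$V=\ker\Gamma$ with a standard Gaussian $m\times n$ matrix $\Gamma$. Let $J$
index the $\lfloor m/4\rfloor$ largest weights. The other weights are at most
$\omega:=4\|w\|_1/m$. Put $A:=\Gamma_{J^c}\,\mathrm{diag}(\sqrt{w_i})_{i\notin J}$,
where subscripts select columns.

By \cite[Theorem II.13]{DS}, the least singular value of $\Gamma_J$ is at least
$\sqrt m/4$, except with probability $e^{-m/32}$. On the good event, the
relation $\Gamma_Jt_J=-\Gamma_{J^c}t_{J^c}$ for $t\in V$ gives
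\[
 \|t\|^2\le\Big(\omega+\frac{16}m\|A\|_{\mathrm{op}}^2\Big)
 \sum_{i\notin J}\frac{t_i^2}{w_i}.
\]
Chevet's inequality and Gaussian concentration \cite[Chapter 3]{LT} yield
$\E\|A\|_{\mathrm{op}}^2\le C(\|w\|_1+m\omega)\le C\|w\|_1$. The exceptional
event contributes at most $e^{-m/32}\|w\|_1\le32\|w\|_1/m$. This proves
\eqref{eq.random}.
\end{proof}

For a given design, the leverages provide a simple sufficient condition.

\begin{example}\label{ex.leverage}
Let $h:=\max_iP_{ii}$ be the largest leverage. Then
\[
 \kappa(V)^2\le C\big(1+h\log(2r)\big).
\]
If $X$ consists of $k$ copies of the $r\times r$ identity matrix stacked on top
of each other, then $h=1/k$ and this bound is sharp.
\end{example}

\begin{proof}
Choose coordinates in which $x_i\in\R^r$ and $\sum x_ix_i^T=\mathrm{Id}$. Then
$\|x_i\|^2\le h$, and $1/\rho(W)$ is the least eigenvalue of
$\sum x_ix_i^T/W_i$. The function $\varphi(z):=-\log\E e^{-z/W_1}$ is concave
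with $\varphi(0)=0$. From $z/W_1+W_1/2\ge\sqrt{2z}$ and
$\E e^{W_1/2}=2\sqrt e$, we get $\varphi(a^2)\ge a$ for $a\ge3$. For such $a$,
the matrices $A_i:=-a^2x_ix_i^T/(hW_i)$ therefore satisfy
$\log\E e^{A_i}\preceq-(a/h)\,x_ix_i^T$. The inequality
$\E\tr\exp(\sum A_i)\le\tr\exp(\sum\log\E e^{A_i})$ for independent symmetric
matrices \cite[Lemma 3.4]{Tropp} gives
\[
 \E\exp\Big(-\frac{a^2}{h\rho(W)}\Big)\le re^{-a/h},\qquad\text{so}\qquad
 \Prob(\rho(W)\ge2a)\le re^{-a/2h}.
\]
Take $a=3+2h\log(2r)$, and apply Lemma~\ref{lem.weights} and
Theorem~\ref{thm.main}.

For the stacked design, $\rho(W)$ is the largest of $r$ independent harmonic
means of $k$ weights. Each is at least the minimum of its weights, which is $1$
plus an exponential variable of mean $1/k$. Hence $K^2\ge1+(\log r)/k$.
\end{proof}

For $k=\lceil\log(2r)\rceil$ the stacked design thus has bounded loss. The
moment comparison of \cite{BM}, applied to the sphere of radius $\sqrt r$ in
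$V$, needs a constant of at least
$\sqrt r\max_{t\in V\setminus\{0\}}\|t\|_2/\|t\|_1=\sqrt{r/k}$, as one sees by
letting the order of the moments tend to infinity.

\subsection{Proof of Theorem~\ref{thm.ellipsoid}}\label{sec.ellipsoid}

\begin{proof}[Proof of Theorem~\ref{thm.ellipsoid}]
By Lemma~\ref{lem.mm} we may replace $\gamma$ by $g$, and by scaling we may
take $M=1$. The set $T:=X\Theta$ is the symmetric convex hull of the columns.
It lies in the ellipsoid in \eqref{eq.ellipsoid}, and $b(T)\ge c\sqrt n$ by
Khintchine's inequality.

In this proof, let $V$ be the span of the first $\lceil n/2\rceil$ rows of $R$.
By the Cauchy--Schwarz inequality,
\[
 g(QT)\le D\sqrt n\Big(\sum_{j=\lceil n/2\rceil+1}^n\frac1j\Big)^{1/2}
 \le D\sqrt n\le CD\,b(T).
\]
Hence $b(PT)\le b(T)+b(QT)\le CD\,b(T)$, and
\[
 g(T)\le\kappa(V)\,b(PT)+g(QT)\le CD\,\kappa(V)\,b(T).
\]
For Haar distributed $R$, Theorem~\ref{thm.rank} gives $\E\,\kappa(V)^2\le C$.
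Markov's inequality proves the first statement.

Now let $D=2$ and let $R$ be arbitrary. Split the coordinates $g_j$ of $G$
according to whether $|g_j|\le\beta$. Use the contraction principle for the
bounded part and the ellipsoid for the rest. This gives
\[
 g(T)\le\beta\,b(T)
 +2\sqrt{n\log(en)\,\E[g_1^2\one_{\{|g_1|>\beta\}}]} .
\]
The last expectation is at most $Ce^{-\beta^2/4}$. The choice
$\beta^2=4\log\log(en)$ shows that $L(R,2)\le C\sqrt{\log\log n}$.

For the reverse inequality at $R=\mathrm{Id}$, we may assume that $n$ is large.
Choose $\beta$ with $\Prob(|g_1|>\beta)=1/\log n$, so that
$\beta\ge c\sqrt{\log\log n}$. Define a random vector $z$ by $z_1:=0$ and
\[
 z_j:=j^{-1}\,\mathrm{sign}(g_j)\one_{\{|g_j|>\beta\}}\qquad(2\le j\le n).
\]
Then $\sum_jjz_j^2=\|z\|_1$. This variable has mean $1+o(1)$ and variance at
most $1/\log n$, so it lies in $[\frac12,2]$ with probability $1-o(1)$. Take as
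columns of $X$ the vectors $\sqrt n\,(e_1+z)/\|e_1+z\|$, for all values of $z$
with $\|z\|_1\in[\frac12,2]$. Since $1\le\|e_1+z\|\le\sqrt2$, they satisfy
\eqref{eq.ellipsoid} with $D=2$ and have $\ell_1$-norm at most $3\sqrt n$. Thus
$b(T)\le3\sqrt n$. On the other hand, with probability at least $1/2$ we have
both $\|z\|_1\in[\frac12,2]$ and $|g_1|\le1$, and then
$\langle G,e_1+z\rangle\ge\beta/2-1$. As $0\in T$, this gives
$g(T)\ge c\beta\sqrt n$.
\end{proof}

\section{Conclusion}

The worst loss of the majorizing measures bound over all parameter sets is a
spectral property of the covariables. It is bounded exactly when the Gram
matrix is stable under exponential downweighting of the observations. Small
leverages suffice for this, as does a generic column space of proportional
codimension, whereas every column space of codimension at most $n/\log(en)$
incurs the full factor $\sqrt{\log(en)}$. For $\ell_1$-constrained parameters
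and highly correlated covariables, the bound has the true order for typical
orientations of the enveloping ellipsoid. For the worst orientation it loses a
factor of order $\sqrt{\log\log n}$.

\end{document}
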